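\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\hmr}{hyper-minrank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Focusing Codes: Near-Optimal Multi-Sender Index Coding with Bounded
Storage for All Graphs of Minrank at Most $K^{1-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies multi-sender index coding when each sender stores only a
constant number $m$ of the $K$ messages, and each message has only a constant
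number of copies. No code can then have rate below $K/m$, even if every receiver
knows all messages except its own. We show that far less side information
suffices to approach this bound. For fixed $m\ge2$ and $\eps,\delta\in(0,1)$, and
all large $K$, we construct one placement with bounded replication on which
\emph{every} side-information graph of minrank at most $K^{1-\eps}$ has a vector
linear code of rate at most $(1+\delta)K/m$. The placement does not depend on the
graph, and the block length is polynomial in $K$. For fixed $m$ and $\eps$ the
replication is polynomial in $1/\delta$, and a converse for arbitrary codes shows
that it must exceed $1/(2\delta)$. For the same graphs, two copies per message
and senders of sufficiently large constant size give any prescribed constant
coding gain. Scalar binary linear codes cannot provide such guarantees: on every
placement of bounded sender size and replication, a random partition of the
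receivers into a growing number of cliques has hyper-minrank $(1-o(1))K$ with
high probability. The main ingredient is a \emph{focusing code}, a sparse
broadcast after which the $i$-th symbols of all messages are determined by a
small set of messages that depends on $i$.
\end{abstract}

\section{Introduction}

In \emph{index coding}, a sender uses the side information of its receivers to
shorten a broadcast. The problem goes back to Birk and Kol~\cite{BK}. Bar-Yossef
\emph{et al.}~\cite{BBJK} identified the best scalar linear length with the
minrank of the side-information graph. Later work showed that nonlinear
codes~\cite{LS} and long messages~\cite{AHLSW} can lower the rate, and determined
the order of the minrank of random graphs~\cite{GRW}.

A neighboring line of research removes the central sender. In \emph{embedded
index coding}, the receivers themselves transmit. Porter and Wootters~\cite{PW}
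proved that this at most doubles the linear length, and Haviv~\cite{Haviv} showed
that the length can grow quadratically if each receiver may listen to one sender
only. The factor of two relies on a close match between storage and side
information, since each sender stores exactly what one receiver knows.

In \emph{multi-sender index coding}, introduced by Ong, Ho and Lim~\cite{OHL},
the senders store arbitrary sets of messages and no such match is available.
Known results include decompositions for two senders~\cite{TOJL},
composite-coding schemes and polymatroidal converses~\cite{LSAK,LOJ1}, and
rank-minimization methods~\cite{LOJ2}. A related problem is distributed linear
computation~\cite{WSJC,NPME1,NPME2,XG,Sun}, where servers that hold parts of the
data deliver prescribed linear combinations of all of it.

To place our results, we recall the scalar theory and the bounds that are
available when senders are small.

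\paragraph{Scalar multi-sender codes via hyper-minrank}
Khalesi and Elia~\cite{KE} associate a hypergraph with a side-information graph
$G$ and a placement $\PP$ of the messages. Its hyper-minrank, written here as
$\hmr(G,\PP)$, equals the optimal scalar linear length over $\F_2$. Their
\emph{coupled} hyperedges describe how two copies of a message cancel across
senders. They propose hyper-minrank as a design target, and list vector codes
and the joint design of placement and delivery among their open directions.
Behind these lies a basic question: \emph{how much must the senders store in
order to profit from a good centralized code?}

\paragraph{Available bounds for small senders}
Suppose that each sender stores at most $m$ messages. Every message must
influence the broadcast, so the rate is at least $K/m$. Suppose also that $G$ has
a single-sender linear code of length $\ell$. Sending partial codewords costs
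about $\ell K/m$, as does the subpacketized approach of~\cite{YA}. The schemes
of~\cite{NPME1,NPME2} for $\ell$ general linear combinations cost about
$\ell K/(\ell+m-1)$. Coding separately at each sender saves nothing if each
stored set is independent in $G$. Hence, for constant $m$ and growing $\ell$, none
of these methods guarantees a rate below $(1-o(1))K$.

\medskip\noindent\textbf{Our results (From one large sender to many small ones)}
We show that the bound $K/m$ can nevertheless be approached for every $\ell$ up
to $K^{1-\eps}$. For fixed $m,\eps,\delta$ and large $K$, Theorem~\ref{thm:main}
gives a single placement, with a bounded number of copies per message, on which
the optimal rate satisfies
\begin{equation}\label{eq:intro}
\frac Km\;\le\;\beta(G,\PP)\;\le\;(1+\delta)\frac Km
\end{equation}
for every $G$ that has a single-sender linear code of rate at most $K^{1-\eps}$.
This covers every partition of the receivers into at most $K^{1-\eps}$ cliques,
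however it is positioned relative to the senders. It also covers graphs without
large cliques, such as those of~\cite{LS}. For instance, senders that hold two
messages each can almost halve the broadcast, even when neither of the two
receivers concerned knows the other's message.

The code has two phases. The first does not depend on $G$ and accounts for almost
all of the rate. After it, the $i$-th symbols of all $K$ messages are determined
by a small set $\Omega_i$ of whole messages. The $i$-th centralized codeword is
then a sum of few terms, each computable by one sender, and the second phase
broadcasts these terms.

The main difficulty is to obtain this long-range property from a placement of
bounded degree. Our local equations use the subset-indexed sums of coded
caching~\cite{MN}, which also appear in determinant codes~\cite{EM}. Symbols are
indexed by tuples with one entry per vertex, as in regenerating
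codes~\cite{YB}. The equations are joined by an expander code~\cite{Tanner,SS},
in a way that resembles degree reduction by the replacement product~\cite{RVW}.
To our knowledge, the resulting recovery property and the
bound~\eqref{eq:intro} are new.

\medskip\noindent\textbf{Summary of main contributions:}
\begin{itemize}
\item \textbf{A universal near-optimal placement.} We prove~\eqref{eq:intro},
for the graphs just described, with replication at most
$(2m/(\eps\delta))^{O(1/\eps^2)}$ (Theorem~\ref{thm:main}).
\item \textbf{Bounds under limited replication.} For the same graphs, two copies
per message give rate $\gamma K$ with senders of size
$(2/(\eps\gamma))^{O(1/\eps^2)}$ (Theorem~\ref{thm:two}). A converse for
arbitrary codes shows that~\eqref{eq:intro} needs replication above
$1/(2\delta)$ (Theorem~\ref{thm:conv}).
\item \textbf{Algorithm and complexity.} For fixed parameters, and given the
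single-sender code, our code can be built in expected polynomial time.
\item \textbf{Comparison with hyper-minrank.} On our placement, and for disjoint
unions of cliques, the ratio of hyper-minrank to the optimal rate can be
$(1-o(1))m/(1+\delta)$. It never exceeds $m$ (Theorem~\ref{thm:scalar} and
Corollary~\ref{cor:gap}).
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:main} defines the model and proves the main theorem.
Section~\ref{sec:bounds} treats limited replication. Section~\ref{sec:alg} gives
the algorithm and the comparison with scalar codes, and
Section~\ref{sec:concl} concludes. The appendix contains a probabilistic lemma.

\paragraph*{Notations}
We write $[n]\triangleq\{1,\dots,n\}$. Logarithms are binary, $\ee$ is Euler's
number, and $\F$ is a finite field. For a string $z$ and a set $I$ of
coordinates, $z_I$ and $z_{-I}$ are its restrictions to $I$ and to the complement
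of $I$. The string $z[I\leftarrow p]$ is obtained by replacing $z_I$ with $p$.
The same notation is used for tuples.

\section{Problem Formulation and Near-Optimal Multi-Sender Index Code}
\label{sec:main}

There are $K$ messages $x_1,\dots,x_K$. Receiver $k$ wants $x_k$ and knows the
messages indexed by $\mathcal R(k)\subseteq[K]\setminus\{k\}$. The
side-information graph $G$ has an arc from $k$ to each element of
$\mathcal R(k)$. Each of $N$ senders has a noiseless link to all receivers.

\begin{definition}[Placement]
A placement $\PP=(\M_1,\dots,\M_N)$ lists the sets stored at the senders, whose
union is $[K]$. Let $\M(k)\triangleq\{n:k\in\M_n\}$. We call $\PP$ an
\emph{$(m,r)$-placement} if $|\M_n|\le m$ for all $n$ and $|\M(k)|\le r$ for all
$k$.
\end{definition}

\begin{definition}[Multi-sender index code]
The messages lie in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$.
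Sender $n$ broadcasts a function of $(x_k)_{k\in\M_n}$ with values in a finite
set $\mathcal Y_n$. Each receiver must recover its message, without error, from
all broadcasts and its side information. The rate is
$\sum_n\log|\mathcal Y_n|/\log|\mathcal X|$, and $\beta(G,\PP)$ is its infimum
over all alphabets and codes. A code is \emph{linear with block length $L$} if
$\mathcal X=\F^L$ and the encoders are linear. It is \emph{scalar} if $L=1$.
\end{definition}

A single-sender code is a code for the placement $\M_1=[K]$. A graph of minrank
$\ell$ over $\F$ has a scalar single-sender code of rate $\ell$~\cite{BBJK}. Our
main tool makes no reference to side information.

\begin{definition}[Focusing code]\label{def:focus}
An \emph{$(R,\omega)$-focusing code} for $\PP$ consists of linear encoders for
messages in $\F^L$, of total rate at most $R$, and sets
$\Omega_1,\dots,\Omega_L\subseteq[K]$ of size at most $\omega$, with the
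following property for each $i\in[L]$. If all broadcasts are zero and $x_k=0$ for
all $k\in\Omega_i$, then $x_k[i]=0$ for all $k\in[K]$.
\end{definition}

By linearity, the broadcasts and the messages in $\Omega_i$ determine the $i$-th
symbol of every message.

\begin{example}[Unbounded replication]\label{ex:dense}
Use one sender for each $m$-subset $P\subseteq[K]$, and index the symbols of a
message by the $(m-1)$-subsets $J\subseteq[K]$. Following the pattern
of~\cite{MN}, let sender $P$ broadcast $\sum_{k\in P}x_k[P\setminus\{k\}]$. The
rate is $\binom Km/\binom K{m-1}\le K/m$. For $k\notin J$, the broadcast of
sender $J\cup\{k\}$ and the messages in $J$ reveal $x_k[J]$. This is therefore a
$(K/m,m-1)$-focusing code with $\Omega_J=J$. It uses $\binom{K-1}{m-1}$ copies of
each message.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Fix an integer
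$m\ge2$ and $\eps,\delta\in(0,1)$. For all sufficiently large $K$ there is an
$(m,r)$-placement $\PP$, with
\[
r\le\big(2m/(\eps\delta)\big)^{C/\eps^2},
\]
that has the following property. If a graph $G$ on $[K]$ has a single-sender
linear code over a finite field $\F$, of block length $L_0$ and rate at most
$K^{1-\eps}$, then it has a linear code over $\F$ for $\PP$ of rate at most
$(1+\delta)K/m$ and block length $K^{O(1)}L_0$. The constant in $O(1)$ depends
only on $m,\eps,\delta$. For every such graph,
\[
K/m\le\beta(G,\PP)\le(1+\delta)K/m .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:conv}(a) below. For achievability, we first
reduce the problem to the construction of a focusing code.

\begin{lemma}\label{lem:reduce}
Suppose that $\PP$ has an $(R,\omega)$-focusing code over $\F$ of block length
$L$, and that $G$ has a single-sender linear code over $\F$ of rate $\ell$ and
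block length $L_0$. Then $G$ has a linear code for $\PP$ of rate at most
$R+\omega\ell$ and block length $LL_0$.
\end{lemma}

\begin{proof}
Write the single-sender encoder as $(w_k)_k\mapsto\sum_k\mathbf B_kw_k$, where
$\mathbf B_k\in\F^{\ell L_0\times L_0}$. Split each message into $L$ subpackets
$x_k[i]\in\F^{L_0}$. Apply the focusing code separately to each of the $L_0$
components, and let $\Phi(x)$ denote the resulting broadcast.

For each $i$, the linear map $x\mapsto\sum_k\mathbf B_kx_k[i]$ vanishes on the
kernel of $x\mapsto(\Phi(x),(x_k)_{k\in\Omega_i})$. Hence there are linear maps
$f_i$ and $g_{i,k}$, with values in $\F^{\ell L_0}$, such that
\begin{equation}\label{eq:split}
\sum_{k\in[K]}\mathbf B_kx_k[i]=f_i(\Phi(x))+\sum_{k\in\Omega_i}g_{i,k}(x_k).
\end{equation}
For each $i$ and each $k\in\Omega_i$, one sender in $\M(k)$ broadcasts
$g_{i,k}(x_k)$. This takes at most $L\omega\ell L_0$ field symbols, which is rate
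$\omega\ell$. Every receiver evaluates~\eqref{eq:split} and applies its
single-sender decoder to each subpacket.
\end{proof}

We now construct the focusing code. Symbols will have addresses in $\{0,1\}^D$.
Each message can apply Example~\ref{ex:dense} internally to one window of $h$
address bits. This expresses a symbol through symbols whose window carries a
pattern from a short list. An expander then moves the computation to a window
that contains many bits not yet overwritten. Once most bits have been
overwritten, few addresses remain.

\medskip\noindent\textbf{Step 1 (Parameters and base hypergraph).}
Steps 1--4 apply to any integers $m\ge2$ and $u\ge3$ and any
$\theta\in(0,1/2]$. Let $s$ be the least positive integer with
$(s+1)/2^s\le\theta/2$, and put
\[
\Delta_0\triangleq2^s,\qquad j\triangleq\lceil2/\theta\rceil,\qquad
A\triangleq81m\Delta_0^2 .
\]
Let $h$ be the least positive integer such that
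\begin{equation}\label{eq:h}
h\ge16u\ln(\ee mA)\quad\text{and}\quad h\ge2u^2\log Q,\qquad\text{where }
Q\triangleq8\ee mAj\,(1+384m^2A^2uh).
\end{equation}
Then $2^h>j$. Since $\Delta_0=O(\theta^{-2})$, we have
$h=O(u^2\log(mu/\theta))$, and so
\begin{equation}\label{eq:Delta}
\Delta\triangleq\Delta_02^h\le(mu/\theta)^{O(u^2)}
\end{equation}
with absolute implied constants. The only growing parameter is an integer
$d\ge1$. Put
\[
D\triangleq hd,\qquad T\triangleq2ud,\qquad q\triangleq8T .
\]
The next lemma is proved in the appendix. Hyperedges are labelled, so two of them
may have the same vertices.

\begin{lemma}\label{lem:base}
There are an $m$-uniform, $\Delta_0$-regular hypergraph $(V,E)$ with
$|V|=8mAT$, and windows $I_v\subseteq[D]$ of size $h$ for $v\in V$, such that:
\begin{enumerate}
\item[(B1)] Every nonempty $X\subseteq V$ with $|X|\le q$ has a vertex that lies
in at most three hyperedges containing another vertex of $X$.
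\item[(B2)] For every $Y\subseteq[D]$ with $|Y|\ge D/u$, at most $q$ vertices
$v$ satisfy $|I_v\cap Y|<h/(2u)$.
\item[(B3)] In the overlap graph, which joins distinct $v,v'$ when
$I_v\cap I_{v'}\ne\emptyset$, the sum of the degrees is at most $384m^2A^2uhT$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2 (Nodes, links and layers).}
A \emph{node} is a pair $(v,\bar z)$ with $v\in V$ and
$\bar z\in\{0,1\}^{[D]\setminus I_v}$. A \emph{link} is a pair $(e,z)$ with
$e\in E$ and $z\in\{0,1\}^D$. It joins the $m$ nodes $(v,z_{-I_v})$ with
$v\in e$. There are $\nu_d\triangleq|V|2^{D-h}$ nodes, each lying in $\Delta$
links, and hence $\nu_d\Delta/m$ links.

A \emph{layer} is a tuple $J=(J_v)_{v\in V}$ in which $J_v$ is a $j$-subset of
$\{0,1\}^{I_v}$. Let $\J$ be the set of layers. We consider arrays of symbols
\[
y(v,e,z,J)\in\F,\qquad e\in E,\quad v\in e,\quad z\in\{0,1\}^D,\quad J\in\J .
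\]
The symbol $y(v,e,z,J)$ belongs to the node $(v,z_{-I_v})$, so each node has
$\Delta|\J|$ symbols.

Let $\mathcal H\subseteq\F^{\Delta_0}$ be the code whose parity-check matrix has
the columns $(1,c)$, $c\in\{0,1\}^s$. Any three of these columns are independent
over any field. Indeed, in some row one of them differs from the other two.
Together with the first row, this forces its coefficient in a linear relation to
vanish, and the two remaining columns are independent. Thus every nonzero word of
$\mathcal H$ has weight at least four.

Order the hyperedges at each vertex arbitrarily. We call an array \emph{valid} if
it satisfies
\begin{align}
\sum_{v\in e}y(v,e,z,J)&=0, \label{eq:link}\\
\big(y(v,e,z,J)\big)_{e\ni v}&\in\mathcal H, \label{eq:ham}\\
\sum_{p\in P}y\big(v,e,\,z[I_v\leftarrow p],\,J[v\leftarrow P\setminus\{p\}]\big)&=0
\label{eq:exch}
\end{align}
for all values of the free indices, where $P$ ranges over the $(j+1)$-subsets of
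$\{0,1\}^{I_v}$.

Each constraint in~\eqref{eq:ham} and~\eqref{eq:exch} involves a single node.
Together they define a \emph{local code} at the node $(v,\bar z)$, which depends
only on $v$. Constraint~\eqref{eq:ham} contributes $s+1$ equations for every
$\Delta_0$ symbols. The distinct equations~\eqref{eq:exch} have disjoint supports
of size $j+1$, because a symbol $y(v,e,z,J)$ can occur only with
$P=J_v\cup\{z_{I_v}\}$. The codimension of the local code is therefore at most
\begin{equation}\label{eq:codim}
\Big(\frac{s+1}{\Delta_0}+\frac1{j+1}\Big)\Delta|\J|\le\theta\Delta|\J| .
\end{equation}

\noindent\textbf{Step 3 (Recovering a layer).}
Fix a layer $J^*$. A \emph{trace} is a possibly empty sequence
$(v_1,p_1),\dots,(v_t,p_t)$ with
\[
p_a\in J^*_{v_a}\quad\text{and}\quad
\big|I_{v_a}\setminus(I_{v_1}\cup\dots\cup I_{v_{a-1}})\big|\ge h/(2u)
\qquad(a\in[t]).
\]
Its vertices are distinct, and $t\le2uD/h=T$. Its \emph{free set} is
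$Y\triangleq[D]\setminus\bigcup_aI_{v_a}$. An address $z$ is \emph{consistent}
with the trace if, on each coordinate outside $Y$, it agrees with the last
pattern $p_a$ whose window contains that coordinate. The trace is \emph{complete}
if $|Y|<D/u$. Let $Z(J^*)$ be the set of addresses consistent with some complete
trace, and define the set of nodes
\[
S(J^*)\triangleq\{(v,z_{-I_v}):v\in V,\ z\in Z(J^*)\}.
\]

\begin{lemma}\label{lem:recover}
If a valid array vanishes on all symbols of all nodes in $S(J^*)$, then
$y(v,e,z,J^*)=0$ for all $v,e,z$.
\end{lemma}

\begin{proof}
We prove a stronger claim. \emph{For every trace, every address $z$ consistent
with it, and every layer $J$ that agrees with $J^*$ outside the vertices of the
trace, we have $y(\cdot,\cdot,z,J)=0$.} The empty trace then gives the lemma.

We use induction on the size of the free set $Y$. If $|Y|<D/u$, then
$z\in Z(J^*)$, and all the symbols in question belong to nodes of $S(J^*)$.

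Suppose that $|Y|\ge D/u$, and call $v$ \emph{fresh} if
$|I_v\cap Y|\ge h/(2u)$. A fresh vertex $v$ does not occur in the trace, so
$J_v=J^*_v$. For each $p\in J_v$, appending $(v,p)$ gives a trace with a smaller
free set, and $z[I_v\leftarrow p]$ is consistent with it. By induction,
\begin{equation}\label{eq:ind}
y(\cdot,\cdot,z[I_v\leftarrow p],J')=0
\end{equation}
for all $p\in J_v$ and all layers $J'$ that agree with $J$ outside $v$. If
$z_{I_v}\in J_v$, this already gives $y(v,\cdot,z,J)=0$. Otherwise,
apply~\eqref{eq:exch} with $P=J_v\cup\{z_{I_v}\}$. The term with $p=z_{I_v}$ is
$y(v,e,z,J)$, and every other term vanishes by~\eqref{eq:ind}. In both cases,
$y(v,\cdot,z,J)=0$ for every fresh $v$.

Let $X\triangleq\{v:y(v,\cdot,z,J)\ne0\}$. By (B2), $|X|\le q$. If $X$ is
nonempty, take the vertex $v\in X$ given by (B1). By~\eqref{eq:link},
$y(v,e,z,J)=0$ whenever $v$ is the only vertex of $X$ in $e$. Hence
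$y(v,\cdot,z,J)$ is a nonzero word of $\mathcal H$ of weight at most three, which
is impossible. So $X$ is empty.
\end{proof}

\noindent\textbf{Step 4 (Counting the remaining nodes).}
We count the addresses that traces produce, rather than the traces themselves.

\begin{lemma}\label{lem:count}
For every layer $J^*$, we have $|S(J^*)|\le|V|2^{2D/u}$.
\end{lemma}

\begin{proof}
Let $U$ be the vertex set of a complete trace. The order of the trace gives an
acyclic orientation of the overlap graph induced on $U$. The vertices of $U$
whose windows contain a given coordinate form a clique, so the orientation tells
us which of them comes last. A consistent address is therefore determined by $U$,
the patterns, the orientation, and its values on the free set.

There are at most $\sum_{t\le T}\binom{|V|}t\le(\ee|V|/T)^T=(8\ee mA)^T$ choices
for $U$, and at most $j^T$ for the patterns. An acyclic orientation is determined
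by its out-degrees: repeatedly find a vertex of out-degree zero, direct its edges
towards it, delete it, and update the out-degrees. By (B3) and the
arithmetic--geometric mean inequality, padded with ones to $T$ factors, the number
of orientations is at most
\[
\prod_{v\in U}(1+\deg v)\le(1+384m^2A^2uh)^T .
\]
Finally, $U$ determines the free set, which has at most $2^{D/u}$ assignments.
Thus $|Z(J^*)|\le Q^T2^{D/u}$. By~\eqref{eq:h},
$Q^T\le2^{hT/(2u^2)}=2^{D/u}$, and the lemma follows.
\end{proof}

\noindent\textbf{Step 5 (Placement and encoding).}
Take $\theta=\delta/4$ and $u=\lceil3/\eps\rceil$. First suppose that there are
exactly $\nu_d$ messages. Identify the messages with the nodes and the senders
with the links. Each link stores the $m$ nodes that it joins. This is an
$(m,\Delta)$-placement, and it depends on neither $G$ nor $\F$.

Let $L\triangleq\lceil(1-\theta)\Delta|\J|\rceil$. By~\eqref{eq:codim}, for each
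$v$ we can fix a systematic linear encoder from $\F^L$ into the local code of
$v$. Encode each message $(v,\bar z)$ with it. This gives an array $y$ that
satisfies~\eqref{eq:ham} and~\eqref{eq:exch}. The $i$-th symbol of the message
$(v,\bar z)$ appears in $y$, in a layer $J(v,i)$ that depends only on $v$ and
$i$.

Sender $(e,z)$ broadcasts $\sum_{v\in e}y(v,e,z,J)$ for every $J\in\J$. The total
rate is
\[
\frac{\nu_d\Delta}{m}\cdot\frac{|\J|}{L}\le\frac{\nu_d}{(1-\theta)m}
\le\Big(1+\frac\delta3\Big)\frac{\nu_d}m .
\]
If all broadcasts are zero, then $y$ is valid. By Lemmas~\ref{lem:recover}
and~\ref{lem:count}, Definition~\ref{def:focus} holds with
\[
\Omega_i\triangleq\bigcup_{v\in V}S\big(J(v,i)\big),\qquad
|\Omega_i|\le|V|^22^{2D/u}.
\]

\noindent\textbf{Step 6 (Arbitrary $K$).}
For large $K$, let $d$ be the largest integer with $\nu_d\le K/\log K$. Divide
the messages into groups of size $\nu_d$, with fewer than $K/\log K$ left over.
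Since $\nu_{d+1}\le2^{h+1}\nu_d$, there are at most $2^{h+1}\log K$ groups. Apply
Step 5 in each group. Give each remaining message its own sender, which
broadcasts it uncoded. For each $i$, take the union of the sets $\Omega_i$ over
the groups.

Since $2^{D-h}\le K$, both $D$ and $|V|$ are $O(\log K)$. We obtain an
$(R,\omega)$-focusing code with
\[
R\le\Big(1+\frac\delta3\Big)\frac Km+\frac K{\log K},\qquad
\omega=O\big(K^{2\eps/3}\log^3K\big),\qquad
L\le\Delta2^{hj|V|}=K^{O(1)},
\]
where the implied constants depend only on $m,\eps,\delta$. As
$\omega K^{1-\eps}=o(K)$, Lemma~\ref{lem:reduce} gives the stated rate and block
length. The bound on $r=\Delta$ follows from~\eqref{eq:Delta}. This completes the
proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Linear computation]\label{rem:comp}
Equation~\eqref{eq:split} uses no side information. Thus, at the same rate and on
the same placement, any listener can compute any prescribed set of at most
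$K^{1-\eps}$ linear combinations of the messages.
\end{remark}

\section{Upper and Lower Bounds under Limited Replication}\label{sec:bounds}

Theorem~\ref{thm:main} fixes the sender size and lets the replication be a large
constant. Exchanging the roles of nodes and links gives a result at the opposite
extreme, with the least replication that permits cancellation across senders.

\begin{theorem}[Two copies per message]\label{thm:two}
There is an absolute constant $C$ such that, for fixed $\eps,\gamma\in(0,1)$ and
all sufficiently large $K$, there is an $(m,2)$-placement with
$m\le(2/(\eps\gamma))^{C/\eps^2}$ that has the following property. Every graph on
$[K]$ with a single-sender linear code of block length $L_0$ and rate at most
$K^{1-\eps}$ has a linear code for this placement of rate at most $\gamma K$ and
block length $K^{O(1)}L_0$.
\end{theorem}

\begin{proof}
Apply Steps 1--4 with uniformity two, $\theta=\gamma/4$ and
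$u=\lceil3/\eps\rceil$. Now the messages are the $\nu_d\Delta/2$ links, and the
senders are the nodes. Each node stores its $\Delta$ links, so this is a
$(\Delta,2)$-placement. Index the symbols of a message by $\J$. For a hyperedge
$e$ with vertices $v,v'$, taken in a fixed order, set
\[
y(v,e,z,J)=x_{(e,z)}[J],\qquad y(v',e,z,J)=-x_{(e,z)}[J].
\]
Then~\eqref{eq:link} always holds. Each sender broadcasts the syndrome of its
symbols with respect to its local code. By~\eqref{eq:codim}, the total rate is at
most $\theta\Delta\nu_d$, which is $2\theta$ per message.

If all broadcasts are zero, then $y$ is valid. Let $\Omega_J$ consist of the
messages stored at the nodes of $S(J)$. Lemmas~\ref{lem:recover}
and~\ref{lem:count} give a focusing code with
$|\Omega_J|\le\Delta|V|2^{2D/u}$. Repeating Step 6 with groups of size
$\nu_d\Delta/2$ gives rate $\gamma K/2+o(K)$. The bound on the sender size follows
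from~\eqref{eq:Delta}.
\end{proof}

We now turn to lower bounds. They hold for all codes, linear or not.

\begin{theorem}\label{thm:conv}
Let $\PP$ be an $(m,r)$-placement.
\begin{enumerate}
\item[(a)] Every graph $G$ satisfies $\beta(G,\PP)\ge K/m$.
\item[(b)] If each set $\M_n$ induces an acyclic subgraph of $G$, then
\[
\beta(G,\PP)\ge\frac{rK}{(r-1)m+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let the messages $X_k$ be independent and uniform, and measure entropy in base
$|\mathcal X|$. Let $Y_n$ be the broadcast of sender $n$ and $R_n$ its rate. Put
$R=\sum_nR_n$ and $\sigma_k=\sum_{n\in\M(k)}R_n$, so that
$\sum_k\sigma_k\le mR$. Given all other messages $X_{-k}$, the broadcasts of the
senders in $\M(k)$ determine $X_k$. Hence $\sigma_k\ge1$, which proves (a).

For (b), define $\eta_{k,n}\triangleq H(X_k\mid X_{-k},Y_{-n})$ for $n\in\M(k)$.
Then
\[
1-\eta_{k,n}=I(X_k;Y_{-n}\mid X_{-k})\le\sigma_k-R_n .
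\]
Sum this over $n\in\M(k)$ and add $r-|\M(k)|$ copies of $1\le\sigma_k$. This
gives
\begin{equation}\label{eq:conv}
r-\sum_{n\in\M(k)}\eta_{k,n}\le(r-1)\sigma_k .
\end{equation}
By acyclicity, the broadcasts and the messages outside $\M_n$ determine the
messages in $\M_n$ one after another. The chain rule therefore gives
\[
\sum_{k\in\M_n}\eta_{k,n}\le H(X_{\M_n}\mid X_{-\M_n},Y_{-n})\le R_n .
\]
Summing~\eqref{eq:conv} over $k$ yields $rK-R\le(r-1)mR$.
\end{proof}

\begin{corollary}\label{cor:rep}
Let $m\ge2$. If an $(m,r)$-placement satisfies
$\beta(G,\PP)\le(1+\delta)K/m$ for all graphs of binary minrank at most
$r(m-1)+1$, then $r>1/(2\delta)$.
\end{corollary}

\begin{proof}
Each message shares a sender with at most $r(m-1)$ others. Color the messages
greedily with $r(m-1)+1$ colors so that no sender stores two of the same color.
Let the color classes be the cliques of $G$, with no other arcs. Its minrank is at
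most the number of colors, and Theorem~\ref{thm:conv}(b) applies. Hence
$(1+\delta)((r-1)m+1)\ge rm$, which gives
$r\ge(1+\delta)(m-1)/(\delta m)>1/(2\delta)$.
\end{proof}

For $r=1$, the same graph has minrank at most $m$ and rate $K$. So the
replication in Theorem~\ref{thm:two} cannot be reduced.

\section{Algorithms}\label{sec:alg}

\subsection{Constructing the Code}

Fix $m,\eps,\delta$, and suppose that the single-sender encoder is given. The
code of Theorem~\ref{thm:main} can be built in expected time polynomial in $K$
and the size of that encoder.

\emph{Step 1 (Base hypergraph):} Sample the structure of Lemma~\ref{lem:base} as
in the appendix until (B1)--(B3) hold. A trial succeeds with probability at least
$1/4$. It can be checked exhaustively in time $K^{O(1)}$, since $|V|$ and $D$ are
$O(\log K)$.

\emph{Step 2 (Focusing code):} Find systematic encoders for the local codes by
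Gaussian elimination. Find each set $Z(J)$ by a search over pairs consisting of
a set of overwritten coordinates and the values on it. There are at most
$3^D=K^{O(1)}$ such pairs, and each determines the allowed extensions of a trace.

\emph{Step 3 (Second phase):} Solve the linear system~\eqref{eq:split} for each
$i\in[L]$. Only this step depends on $G$.

\subsection{Comparison}

We next show that hyper-minrank does not capture these gains. For a coloring
$c:[K]\to[\ell]$, let $G_c$ be the graph in which each receiver knows exactly the
other messages of its color. Its minrank is at most $\ell$. The proof below is a
counting argument, in the spirit of~\cite{Miltersen,GRW}.

\begin{theorem}\label{thm:scalar}
Let $\PP$ be any $(m,r)$-placement, let $\ell\ge2$, and let $c:[K]\to[\ell]$ be
uniformly random. With probability at least $1-2^{-K}$,
\[
\hmr(G_c,\PP)\ge\Big(1-\frac{2(mr+2)}{\log\ell}\Big)K .
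\]
\end{theorem}

\begin{proof}
Put $\gamma=2(mr+2)/\log\ell$. Given a scalar binary linear code, let
$W\subseteq\F_2^K$ be the span of its encoding vectors. It is a sum of one
subspace of $\F_2^{\M_n}$ for each $n$, so there are at most
$2^{\sum_n|\M_n|^2}\le2^{mrK}$ possible spaces $W$.

Fix such a space with $\dim W\le(1-\gamma)K$. Let $I$ be the set of non-pivot
coordinates of an echelon basis. Then $|I|\ge\gamma K$, and a word of $W$ is
determined by its coordinates outside $I$.

Suppose that $W$ serves $G_c$. For each color $a$, let $W_a$ be the subspace of
words supported on $c^{-1}(a)$. Since receiver $k$ decodes, some word of
$W_{c(k)}$ is nonzero at $k$. A uniform word of $W_{c(k)}$ is thus nonzero at $k$
with probability $1/2$. By averaging, we can choose words $w_a\in W_a$ such that
the union $U$ of their supports contains at least half of $I$.

The colors outside $I$ and the set $U\setminus I$ determine each $w_a$ outside
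$I$, and hence everywhere. They therefore determine $U\cap I$ and the colors on
it. At most $|I|/2$ colors remain to be specified. So $W$ serves at most
$2^K\ell^{K-|I|/2}$ colorings. By the union bound, the probability that some
code of length at most $(1-\gamma)K$ exists is at most
$2^{(mr+1)K}\ell^{-\gamma K/2}=2^{-K}$.
\end{proof}

\begin{corollary}\label{cor:gap}
Fix $m,\eps,\delta$, let $\PP$ be the placement of Theorem~\ref{thm:main}, and let
$\ell=\lfloor K^{1-\eps}\rfloor$. For all but a $2^{-K}$ fraction of the
colorings $c$,
\[
\hmr(G_c,\PP)\ge K-O(K/\log K),\qquad\beta(G_c,\PP)\le(1+\delta)K/m .
\]
On any placement with sender size at most $m$, and for any graph, the ratio of
these two quantities is at most $m$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:scalar}. The last statement follows
from $\hmr(G,\PP)\le K$ and Theorem~\ref{thm:conv}(a).
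\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, to within a factor $1+\delta$, the best rate that senders of
fixed size $m$ can offer to any large side-information graph of minrank at most
$K^{1-\eps}$. One placement with bounded replication serves all these graphs.
For a single sender, scalar codes are optimal on disjoint unions of
cliques~\cite{BBJK}. On our placement they can save almost nothing for the same
graphs, while vector codes approach the lower bound $K/m$.

\paragraph*{Potential applications}
By Remark~\ref{rem:comp}, the construction applies to distributed linear
computation with small workers and a data assignment fixed before the task is
known. It also applies, after transposition, to linear data structures of the kind
studied in~\cite{DGW}, provided that words are long vectors. The proof of
Theorem~\ref{thm:two} shows that any $K$ linear queries on at most $K^{1-\eps}$
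words can be answered from storage of total size $\gamma K$ words, by reading two
storage units of a bounded number of words each. The constants, including the
exponent of the block length, are large, and we have not optimized them.

\paragraph*{Future directions}
Our results leave the following questions open.
\begin{itemize}
\item Does bounded replication suffice when the minrank is only $o(K)$?
Example~\ref{ex:dense} and Lemma~\ref{lem:reduce} cover this case with
unbounded replication.
\item Can the linear single-sender code in Theorem~\ref{thm:main} be replaced by
a nonlinear one?
\item What is the least replication needed, between the bounds of
Corollary~\ref{cor:rep} and Theorem~\ref{thm:main}?
\item Our placement is designed. Which other placements of bounded degree admit
good focusing codes?
\end{itemize}

\appendix[Proof of Lemma~\ref{lem:base}]

Let $b=Aq$. Take $V$ to be the union of $m$ disjoint parts of size $b$, so that
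$|V|=8mAT$, and let $E=[b\Delta_0]$. Give each vertex $\Delta_0$ ports.
Independently for each part, match its ports to $E$ by a uniformly random
bijection. The resulting hypergraph is $m$-uniform and $\Delta_0$-regular. Divide
$[D]$ into $h$ blocks of size $d$. Form each $I_v$ by choosing one uniform element
from each block, with all choices independent.

\emph{Property (B1).} Suppose that a set $X$ of size $x\le q$ violates (B1). Then
at least $4x$ of its ports lie in hyperedges that meet $X$ at least twice. Reveal
the $x\Delta_0$ ports of $X$ one at a time, and call a port a \emph{repeat} if its
hyperedge has already appeared. There must be at least $2x$ repeats. Given the
past, a port is a repeat with probability at most $x/(b-x)\le2x/b$. So the
probability that some set of size $x$ violates (B1) is at most
\[
\binom{mb}x\binom{x\Delta_0}{2x}\Big(\frac{2x}b\Big)^{2x}
\le\Big(\frac{\ee^3m\Delta_0^2x}{b}\Big)^x
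\le\Big(\frac{\ee^3}{81}\Big)^x<4^{-x}.
\]
The sum over $x\ge1$ is less than $1/3$.

\emph{Property (B2).} Fix $Y$ with $|Y|\ge D/u$. The variable $|I_v\cap Y|$ is a
sum of independent indicators with mean $|Y|/d\ge h/u$. By the Chernoff bound, it
is below $h/(2u)$ with probability at most $\ee^{-h/(8u)}$. These events are
independent for different $v$. By~\eqref{eq:h} and $q=16ud$, the probability that
at least $q$ of them occur is at most
\[
\binom{mAq}{q}\ee^{-hq/(8u)}\le(\ee mA)^q\,\ee^{-hq/(8u)}
\le\ee^{-hq/(16u)}=\ee^{-D}.
\]
A union bound over $Y$ gives failure probability at most $(2/\ee)^D<1/12$, since
$D\ge h\ge16$.

\emph{Property (B3).} The windows of two distinct vertices meet with probability
at most $h/d$. The expected sum of the degrees is therefore at most
$|V|^2h/d=128m^2A^2uhT$. By Markov's inequality, (B3) fails with probability at
most $1/3$.

All three properties hold together with probability at least $1/4$.
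\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over
broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding
with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{LS} E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the
linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.
\bibitem{AHLSW} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein,
``Broadcasting with side information,'' in \emph{Proc. FOCS}, 2008.
\bibitem{GRW} A.~Golovnev, O.~Regev, and O.~Weinstein, ``The minrank of random
graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{PW} A.~Porter and M.~Wootters, ``Embedded index coding,''
arXiv:1904.02179, 2019.
\bibitem{Haviv} I.~Haviv, ``Task-based solutions to embedded index coding,''
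arXiv:1906.09794, 2019.
\bibitem{OHL} L.~Ong, C.~K. Ho, and F.~Lim, ``The single-uniprior index-coding
problem: The single-sender case and the multi-sender extension,'' \emph{IEEE
Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{TOJL} C.~Thapa, L.~Ong, S.~J. Johnson, and M.~Li, ``Structural
characteristics of two-sender index coding,'' arXiv:1711.08150, 2017.
\bibitem{LSAK} Y.~Liu, P.~Sadeghi, F.~Arbabjolfaei, and Y.-H. Kim, ``On the
capacity for distributed index coding,'' arXiv:1701.06033, 2017.
\bibitem{LOJ1} M.~Li, L.~Ong, and S.~J. Johnson, ``Cooperative multi-sender index
coding,'' arXiv:1701.03877, 2017.
\bibitem{LOJ2} M.~Li, L.~Ong, and S.~J. Johnson, ``Multi-sender index coding for
collaborative broadcasting: A rank-minimization approach,'' \emph{IEEE Trans.
Commun.}, vol.~67, no.~2, 2019.
\bibitem{WSJC} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly
separable computation,'' arXiv:2007.00345, 2020.
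\bibitem{NPME1} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia,
``Fundamental limits of distributed computing for linearly separable
functions,'' arXiv:2509.23447, 2025.
\bibitem{NPME2} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia,
``Fundamental limits of multi-user distributed computing of linearly separable
functions,'' arXiv:2601.10603, 2026.
\bibitem{XG} M.~Xu and G.~Ge, ``Linear network codes for vector-linear network
function computation over three-layer networks,'' arXiv:2608.01566, 2026.
\bibitem{Sun} H.~Sun, ``Capacity meets the four subspace problem: Distributed
linear computation and the cross-ratio,'' arXiv:2610.42023, 2026.
\bibitem{KE} A.~Khalesi and P.~Elia, ``Hyper-minrank: A unified hypergraph
characterization of multi-sender index coding,'' arXiv:2512.13615, 2025.
\bibitem{YA} M.~Ye and E.~Abbe, ``Communication-computation efficient gradient
coding,'' in \emph{Proc. ICML}, 2018.
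\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{EM} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework
for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62,
no.~12, 2016.
\bibitem{YB} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array
codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63,
no.~4, 2017.
\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, 1981.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{RVW} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the
zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.},
vol.~155, no.~1, 2002.
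\bibitem{Miltersen} P.~B. Miltersen, ``The bit probe complexity measure
revisited,'' in \emph{Proc. STACS}, 1993.
\bibitem{DGW} Z.~Dvir, A.~Golovnev, and O.~Weinstein, ``Static data structure
lower bounds imply rigidity,'' in \emph{Proc. STOC}, 2019.
\end{thebibliography}

\end{document}
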